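\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Z}{\mathcal{Z}}

\title{Solving Guided Masked Discrete Diffusion without Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the explicit solution, due to He, Rojas and Tao, of the reverse dynamics of masked discrete diffusion with classifier-free guidance (CFG). For two tokens, the original proof diagonalizes an $N^2\times N^2$ rate matrix. We change time and divide the density by the tilted marginals. Every unmasking move then has coefficient one, and the theorem follows from two integrals of exponentials. The proof is self-contained and covers every data distribution and every guidance strength $w\ge-1$, including cases where the matrix is not diagonalizable. The same recursion solves the dynamics in any dimension, and it shows exactly when the total variation ($\TV$) decays double-exponentially in $w$.
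\end{abstract}

\section{Introduction}\label{sec:intro}

Masked discrete diffusion models generate a sequence by starting from a string of masks and revealing its tokens at random times \citep{austin,campbell,lou}. To steer the output toward a class, \citet{nisonoff} adapted CFG \citep{ho} to these models. Their sampler combines the conditional and unconditional unmasking rates geometrically, with a parameter $w$ that sets the strength of the guidance.

\citet{he} determined the law of this sampler at every time, for one token and for two. The two-token formula is their main theorem. It shows that the sampler generally misses the tilted distribution that motivates CFG, and their two-token results on samples and convergence are derived from it. Their proof writes the rate matrix in blocks, constructs its eigenvectors, inverts the eigenvector matrix, and multiplies out the matrix exponential. We know of no other proof in the literature. In this paper we take up two questions.

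\begin{question}
\centering Can the guided dynamics be solved without computing eigenvectors?
\end{question}
It can. Up to a scalar function of time, the guided rate from $x$ to $y$ is a ratio $g(y)/g(x)$, where $g$ is a tilted marginal. A change of time removes the scalar, and dividing the density by $g$ removes the ratio. For two tokens $i,j$ and mask symbol $N$, the equations that remain are
\[
u'(N,N)=-\Lambda\, u(N,N),\qquad u'(i,N)=u(N,N)-c_i\,u(i,N),\qquad u'(i,j)=u(i,N)+u(N,j),
\]
together with the mirror image of the second one. Here $\Lambda$ and $c_i$ are constants. Integrating from left to right proves the theorem (Theorem~\ref{thm:2d}). The ingredients are known: the scalar time factor was isolated by \citet{ou}, and the equations are of the type solved by \citet{bateman} for radioactive decay. Our contribution is to reduce the guided dynamics to them.

\begin{question}
\centering What does this argument say about the samples and the convergence rate?
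\end{question}
The reduction does not use the dimension, so it gives the law for any number of tokens. From that law we obtain the large-$w$ limit of the samples whenever the class has a token of its own. We also recover the double-exponential decay of $\TV$ stated by \citet{he}. That statement needs an extra hypothesis, and we give one that is necessary and sufficient. We work throughout in the following setting.

\begin{assumption}\label{ass}
The data distribution is $p=\sum_k a_k\,p(\cdot|z_k)$ with all $a_k>0$, and it gives no mass to sequences that contain a mask. The target class is $z=z_1$.
\end{assumption}
\noindent The mixture form only requires that the support of $p(\cdot|z)$ lie in that of $p$.

\medskip
\noindent\textbf{Paper Organization.} Section~\ref{sec:prelim} defines the sampler, and Section~\ref{sec:without} computes the unguided rates. Section~\ref{sec:with} states the reduction, the main theorem and its consequences. Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:related} discusses earlier work. Appendix~\ref{app:main} contains the whole proof of the main theorem, and Appendix~\ref{app:general} proves the extensions.

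\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
The state space is $S=\{1,\dots,N\}^D$. The symbol $N$ is the mask, and $[M]\coloneqq(N,\dots,N)$. A state is \emph{clean} if it contains no mask. We write $x\to y$ if $y$ is obtained from $x$ by replacing one mask with a token in $\{1,\dots,N-1\}$. For a distribution $\mu$ on clean states, $\bar\mu(x)$ is the $\mu$-probability of agreeing with $x$ at all unmasked positions of $x$. Thus $\bar\mu([M])=1$, and $\bar\mu=\mu$ on clean states. The symbols $O$, $o$ and $\Theta$ refer to $w\to\infty$ with everything else fixed.

\subsection{Masked Diffusion Models}
The forward process masks each coordinate independently at rate one. Let $\mu_t$ be its law at time $t$ when it starts from $\mu$. Its time reversal has the rates
\begin{equation}\label{eq:reverse}
\bar Q_t[\mu](y,x)=\frac{\mu_t(y)}{\mu_t(x)},\qquad x\to y.
\end{equation}
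In each rate matrix of this paper, the entry $(y,x)$ is the rate from $x$ to $y$. Off-diagonal entries vanish unless $x\to y$, and the diagonal makes every column sum to zero.

\subsection{Masked Diffusion Models with CFG}
Fix $w\ge-1$ and $T>0$. The tilted distribution on clean states is
\[
p^{z,w}(x)\coloneqq\Z^{-1}p(x)^{-w}p(x|z)^{1+w},\qquad \Z\coloneqq\sum_x p(x)^{-w}p(x|z)^{1+w}.
\]
The guided sampler of \citet{nisonoff}, with exact scores and in continuous time, is
\begin{equation}\label{eq:guided}
\frac{\dee q_t^{z,w}}{\dee t}=\hat Q^{z,w}_{T-t}\,q_t^{z,w},\qquad q_0^{z,w}=\delta_{[M]},
\end{equation}
where
\begin{equation}\label{eq:guidedrate}
\hat Q^{z,w}_t(y,x)=\bar Q_t[p](y,x)^{-w}\;\bar Q_t[p(\cdot|z)](y,x)^{1+w},\qquad x\to y.
\end{equation}
For $w>-1$, these products are zero whenever the conditional factor is zero. For $w=-1$, the conditional factor is omitted. The sampler therefore lives on
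\[
S_+\coloneqq\{x:\bar p(x|z)>0\}\quad\text{if }w>-1,\qquad S_+\coloneqq\{x:\bar p(x)>0\}\quad\text{if }w=-1,
\]
and $q_t^{z,w}$ vanishes elsewhere. If $x\to y$ and $y\in S_+$, then $x\in S_+$. The rates in \eqref{eq:guided} blow up at $t=T$, so $q_T^{z,w}$ means the limit as $t\uparrow T$.

\section{Analysis of the Reverse Rates without Guidance}\label{sec:without}

We need one fact about the unguided model: each reverse rate is a function of time multiplied by a ratio of data marginals. This is known \citep{ou}, and we include the proof in Appendix~\ref{app:main}.

\begin{proposition}\label{prop:rates}
If $t>0$, $x\to y$ and $\bar\mu(x)>0$, then
\[
\bar Q_t[\mu](y,x)=\frac{e^{-t}}{1-e^{-t}}\,\frac{\bar\mu(y)}{\bar\mu(x)}.
\]
\end{proposition}

\section{Analysis of the Reverse Dynamics with CFG}\label{sec:with}

For $x\in S_+$, define the tilted marginal and the exit rate
\[
g(x)\coloneqq\bar p(x)^{-w}\,\bar p(x|z)^{1+w},\qquad \lambda(x)\coloneqq\sum_{y:\,x\to y}\frac{g(y)}{g(x)},
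\]
with $g=0$ outside $S_+$. Note that $g([M])=1$, and that $g=\Z p^{z,w}$ and $\lambda=0$ on clean states. Put
\[
\Lambda\coloneqq\lambda([M]),\qquad r\coloneqq\frac{1-e^{-(T-t)}}{1-e^{-T}},\qquad s\coloneqq-\ln r.
\]
As $t$ runs from $0$ to $T$, the new time $s$ runs from $0$ to $\infty$. All the results below come from the following recursion. It is proved in Appendix~\ref{app:main}, along with Theorems~\ref{thm:1d} and~\ref{thm:2d}.

\begin{proposition}\label{prop:recursion}
Let $q_t^{z,w}$ solve \eqref{eq:guided}, and write $q_t^{z,w}(x)=g(x)\,u_s(x)$ on $S_+$. Then, for $0\le t<T$,
\begin{equation}\label{eq:recursion}
u_s([M])=e^{-\Lambda s},\qquad u_s(y)=\sum_{x:\,x\to y}\int_0^s e^{-\lambda(y)(s-v)}\,u_v(x)\,\dee v\quad\text{for }y\ne[M].
\end{equation}
\end{proposition}

\subsection{$D=1$: one token}

\begin{theorem}[\citealp{he}]\label{thm:1d}
If $D=1$, then for all $0\le t\le T$,
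\[
q_t^{z,w}(N)=r^{\Z},\qquad q_t^{z,w}(i)=(1-r^{\Z})\,p^{z,w}(i)\quad\text{for }i<N.
\]
\end{theorem}
\noindent In particular, $q_T^{z,w}=p^{z,w}$ and $\TV(q_t^{z,w},p^{z,w})=r^{\Z}$. The unguided sampler is the case $w=-1$, where $\Z=1$.

\subsection{$D=2$: two tokens}

Let $i,j,l$ range over $\{1,\dots,N-1\}$. The coefficients of \citet{he} are
\[
c_i\coloneqq\frac{\sum_l g(i,l)}{g(i,N)},\quad d_j\coloneqq\frac{\sum_l g(l,j)}{g(N,j)},\quad c_N\coloneqq\frac{\Z}{\sum_l g(l,N)},\quad d_N\coloneqq\frac{\Z}{\sum_l g(N,l)},
\]
for $(i,N)$ and $(N,j)$ in $S_+$. Directly from the definitions,
\[
c_i=\lambda(i,N),\qquad d_j=\lambda(N,j),\qquad \Z\,(1/c_N+1/d_N)=\Lambda.
\]
Their eigenvalue $\lambda^{z,w}_{NN}$ is thus our $-\Lambda$. We can now state the main theorem.

\begin{theorem}[\citealp{he}]\label{thm:2d}
If $D=2$, then for all $0\le t\le T$,
\[
q_t^{z,w}(N,N)=r^{\Lambda},\qquad q_t^{z,w}(x)=\alpha_t(x)\,\Z\,\overline{p^{z,w}}(x)\quad\text{for }x\in S_+\setminus\{(N,N)\},
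\]
where
\[
\alpha_t(x)=
\begin{dcases}
\frac{1-r^{c_i}}{c_i(\Lambda-c_i)}+\frac{1-r^{d_j}}{d_j(\Lambda-d_j)}-\frac{1-r^{\Lambda}}{\Lambda}\Big(\frac1{\Lambda-c_i}+\frac1{\Lambda-d_j}\Big), & x=(i,j),\\
\frac{r^{c_i}-r^{\Lambda}}{c_i(\Lambda-c_i)}, & x=(i,N),\\
\frac{r^{d_j}-r^{\Lambda}}{d_j(\Lambda-d_j)}, & x=(N,j).
\end{dcases}
\]
At $c_i=\Lambda$ or $d_j=\Lambda$ the singularities are removable, and the formulas hold with their limiting values.
\end{theorem}

\begin{remark}[Law of the output]\label{rem:output}
Setting $r=0$ gives, for $(i,j)\in S_+$,
\begin{equation}\label{eq:output}
q_T^{z,w}(i,j)=\frac{g(i,j)}{\Lambda}\Big(\frac1{c_i}+\frac1{d_j}\Big)=\frac{1/c_i+1/d_j}{1/c_N+1/d_N}\;p^{z,w}(i,j).
\end{equation}
The two summands correspond to the two orders in which the tokens can be revealed.
\end{remark}

\begin{remark}[Coinciding rates]
The cases $c_i=\Lambda$ and $d_j=\Lambda$ are not covered by the original proof, whose eigenvectors have these differences in their denominators. Section~\ref{sec:examples} shows that they do occur.
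\end{remark}

\subsection{General $D$: any number of tokens}

The results of this subsection are not needed for Theorem~\ref{thm:2d}. Their proofs are in Appendix~\ref{app:general}. Write $e_b(s)\coloneqq e^{-bs}$ and $(f*h)(s)\coloneqq\int_0^s f(v)h(s-v)\,\dee v$. A \emph{path to $x$} is a sequence $[M]=x^0\to\dots\to x^k=x$. Here $k$ is the number of unmasked positions of $x$, and there are $k!$ such paths.

\begin{theorem}\label{thm:general}
For every $D$, every $x\in S_+$ and all $0\le t<T$,
\begin{equation}\label{eq:paths}
q_t^{z,w}(x)=g(x)\sum_{\text{paths to }x}\big(e_{\lambda(x^0)}*\dots*e_{\lambda(x^k)}\big)(s).
\end{equation}
As $t\uparrow T$, this tends to zero if $x$ is not clean. If $x$ is clean, it increases to
\begin{equation}\label{eq:final}
q_T^{z,w}(x)=g(x)\sum_{\text{paths to }x}\ \prod_{n=0}^{D-1}\frac1{\lambda(x^n)}.
\end{equation}
\end{theorem}

From now on let $w\ge0$. Let $\pi(x)\coloneqq a_1\bar p(x|z)/\bar p(x)$ be the posterior probability of the class $z$ given the visible tokens of $x$. On $S_+$ we have
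\begin{equation}\label{eq:posterior}
g(x)=a_1^{-w}\,\pi(x)^w\,\bar p(x|z),\qquad
\lambda(x)=\sum_{y\in S_+:\,x\to y}\frac{\bar p(y|z)}{\bar p(x|z)}\Big(\frac{\pi(y)}{\pi(x)}\Big)^{w}.
\end{equation}
With $x$ ranging over the non-clean states of $S_+$, define
\[
m\coloneqq\min_x\lambda(x),\qquad \rho\coloneqq\min_x\ \max_{y\in S_+:\,x\to y}\frac{\pi(y)}{\pi(x)}.
\]

\begin{proposition}\label{prop:tv}
We have $\rho\ge1$ and $m=\Theta(\rho^w)$. For every $D$ and every fixed $t\in(0,T)$,
\[
-\ln\TV(q_t^{z,w},q_T^{z,w})=m\ln(1/r)+O(w).
\]
Consequently, $-\ln\TV(q_t^{z,w},q_T^{z,w})=\exp(\Theta(w))\ln(1/r)$ if and only if $\rho>1$.
\end{proposition}

\begin{remark}[When the decay is double-exponential]\label{rem:tv}
The condition $\rho>1$ says that, at every reachable state with a mask, some next token raises the posterior of the class. For $D=2$, \citet{he} state the double-exponential rate without this condition. Their proof uses that $\ln\Lambda$, $\ln c_i$ and $\ln d_j$ are all $\Theta(w)$, which is equivalent to it. Section~\ref{sec:examples} gives an example with $\rho=1$ in which $\TV$ does not tend to zero as $w\to\infty$.
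\end{remark}

Call a token \emph{private} at a position if no class other than $z$ uses it at that position. Let $K(x)$ be the number of private tokens in a clean state $x$.

\begin{proposition}\label{prop:limit}
Suppose that $\kappa\coloneqq\sum_xK(x)\,p(x|z)>0$. Then for every $D$ and every clean $x$,
\[
\lim_{w\to\infty}q_T^{z,w}(x)=\frac{K(x)\,p(x|z)}{\kappa}.
\]
\end{proposition}

\begin{remark}[Private and shared regions]
A sequence shared with another class has $K=0$, so its mass vanishes in this limit. \citet[Appendix D.2]{he} conjecture that guidance favors more private regions in every dimension. Proposition~\ref{prop:limit} confirms a form of this in the limit $w\to\infty$, when $\kappa>0$. We make no claim about the conjecture at finite $w$.
\end{remark}

\section{Worked Examples}\label{sec:examples}

Each example has $D=2$, $N=3$ and two classes.

\medskip
\noindent\textbf{A rate matrix that is not diagonalizable.} Let the classes be uniform on $\{(1,1),(2,2)\}$ and on $\{(1,2),(2,1)\}$, with equal weights. Then $g(i,N)=g(N,j)=1/2$, $\Lambda=2$ and $c_i=d_j=2^w$. At $w=1$ these rates coincide, and \eqref{eq:recursion} gives $q_t^{z,w}(i,N)=\frac12se^{-2s}$. This is not a linear combination of exponentials in $s$, so the rate matrix has no basis of eigenvectors.

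\medskip
\noindent\textbf{Separated classes.} Let the classes be the point masses at $(1,1)$ and $(2,2)$, with equal weights. Then $g(1,N)=g(N,1)=2^w$, $\Lambda=2^{w+1}$ and $c_1=d_1=1$, so
\[
\TV(q_t^{z,w},q_T^{z,w})=\frac{\Lambda r-r^{\Lambda}}{\Lambda-1}\longrightarrow r\qquad\text{as }w\to\infty.
\]
The first token already identifies the class, and guidance does nothing to speed up the second.

\medskip
\noindent\textbf{Overlapping classes.} Let $p(\cdot|z)$ be uniform on $\{1,2\}^2$ with $a_1=4/5$, and let the other class be the point mass at $(2,2)$. At $w=1$ we have $c_1=d_1=1$, $c_2=d_2=9/8$ and $\Lambda=25/12$. By \eqref{eq:output}, the outputs $(1,1),(1,2),(2,1),(2,2)$ have probabilities $\frac{18}{60},\frac{17}{60},\frac{17}{60},\frac{8}{60}$. The region-by-region weights in \citet[Section 4.2]{he} use $\pi(i,N)^w$ in place of $1/c_i$, and likewise for $d_j$. They would make the ratio of the third probability to the first $5/6$ rather than $17/18$. Those weights therefore do not follow from Theorem~\ref{thm:2d} in general, and \eqref{eq:output} should be used instead.

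\section{Conclusions}\label{sec:conclusion}

Guided unmasking rates are, up to a time factor, ratios of a single function on the state space. After dividing by that function, the dynamics can be integrated one revealed token at a time. This proves the theorem of \citet{he} with two scalar integrals, includes the case of coinciding rates, and extends to every dimension.

\medskip
\noindent\textbf{Future Work.} Formula \eqref{eq:final} has $D!$ terms, so useful estimates for long sequences at moderate $w$ will need further ideas. Learned scores need not be ratios of one function, and we have not studied how errors in them affect the output.

\appendix

\section{Additional Related Work}\label{app:related}

\textbf{Exact Solutions with Guidance.} In continuous space, \citet{bradley} and \citet{chidambaram} showed that guidance does not sample the tilted distribution. In the masked setting, Theorems~\ref{thm:1d} and~\ref{thm:2d} and formula \eqref{eq:output} are due to \citet{he}. Our comments on that paper concern its June 2025 arXiv version; we have not checked them against the conference version. \citet{rojas} derive the one-token formula from the exponential of a rank-one matrix, and they split the guided rates into a jump rate and a jump distribution. Their two-token analysis concerns guidance schedules for a normalized sampler, which differs from \eqref{eq:guided}.

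\medskip
\noindent\textbf{Removing Time from Masked Diffusion.} The factorization in Proposition~\ref{prop:rates} appears in \citet{ou}. \citet{zheng} show that the unguided sampler amounts to decoding one token at a time, with the unmasking times drawn separately. The time $s$ also occurs in \citet{he}, as the scalar inside their matrix exponential.

\medskip
\noindent\textbf{Tilted Marginals and Decay Chains.} Conjugating a generator by a positive function is the classical device behind Doob's $h$-transform. \citet{lee} and \citet{hasan} relate guided chains to tilted marginals through importance weights, in order to correct the sampler. We divide by those marginals in order to solve the uncorrected one. Along a single path, \eqref{eq:paths} is the convolution form of the decay-chain solution of \citet{bateman}.

\section{Properties of the Guided Dynamics when $D=1$ and $D=2$}\label{app:main}

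\begin{proof}[Proof of Proposition~\ref{prop:rates}]
Let $x$ have $k$ unmasked positions. The forward process is at $x$ at time $t$ exactly when its initial state agrees with $x$ at those positions, those positions are still unmasked, and all others are masked. Hence $\mu_t(x)=e^{-kt}(1-e^{-t})^{D-k}\bar\mu(x)$. Since $y$ has $k+1$ unmasked positions, the claim follows from \eqref{eq:reverse}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:recursion}]
The exponents in \eqref{eq:guidedrate} add up to one. So Proposition~\ref{prop:rates} gives, for $x\in S_+$ and $x\to y$,
\[
\hat Q^{z,w}_{T-t}(y,x)=\frac{e^{-(T-t)}}{1-e^{-(T-t)}}\,\frac{g(y)}{g(x)}=\frac{\dee s}{\dee t}\,\frac{g(y)}{g(x)}.
\]
In the time $s$, equation \eqref{eq:guided} at $y\in S_+$ therefore reads
\[
\frac{\dee}{\dee s}q_t^{z,w}(y)=-\lambda(y)\,q_t^{z,w}(y)+\sum_{x:\,x\to y}\frac{g(y)}{g(x)}\,q_t^{z,w}(x).
\]
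Dividing by $g(y)$ gives
\[
\frac{\dee}{\dee s}u_s(y)=-\lambda(y)\,u_s(y)+\sum_{x:\,x\to y}u_s(x),\qquad u_0=\delta_{[M]}.
\]
Multiply by $e^{\lambda(y)s}$ and integrate. The sum is empty for $y=[M]$, so we obtain \eqref{eq:recursion}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1d}]
Here $\Lambda=\Z$. By \eqref{eq:recursion}, $u_s(N)=r^{\Z}$ and $u_s(i)=\int_0^se^{-\Z v}\,\dee v=(1-r^{\Z})/\Z$. Multiply by $g(N)=1$ and $g(i)=\Z p^{z,w}(i)$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2d}]
The only predecessor of $(i,N)$ or $(N,j)$ is $(N,N)$, and the predecessors of $(i,j)$ are $(i,N)$ and $(N,j)$. Since $e^{-s}=r$, the recursion \eqref{eq:recursion} gives $u_s(N,N)=r^\Lambda$ and
\[
u_s(i,N)=\int_0^s e^{-c_i(s-v)}e^{-\Lambda v}\,\dee v=\frac{r^{c_i}-r^{\Lambda}}{\Lambda-c_i}=c_i\,\alpha_t(i,N).
\]
In the same way, $u_s(N,j)=d_j\,\alpha_t(N,j)$. As $\lambda(i,j)=0$, the next step of the recursion is
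\begin{align*}
u_s(i,j)&=\int_0^s\big(u_v(i,N)+u_v(N,j)\big)\,\dee v\\
&=\frac1{\Lambda-c_i}\Big(\frac{1-r^{c_i}}{c_i}-\frac{1-r^{\Lambda}}{\Lambda}\Big)+\frac1{\Lambda-d_j}\Big(\frac{1-r^{d_j}}{d_j}-\frac{1-r^{\Lambda}}{\Lambda}\Big)=\alpha_t(i,j).
\end{align*}
Now multiply by $g$. By the definitions of $p^{z,w}$, $c_i$ and $d_j$, the numbers $c_i\,g(i,N)$, $d_j\,g(N,j)$ and $g(i,j)$ are the values of $\Z\,\overline{p^{z,w}}$ at $(i,N)$, $(N,j)$ and $(i,j)$. This proves the formulas for $t<T$, and $t=T$ follows by letting $r\to0$.

The integrals are continuous in $c_i$ and $d_j$, which covers coinciding rates. Explicitly, at $c_i=\Lambda$ we get $u_s(i,N)=se^{-\Lambda s}$. As $s\to\infty$, this tends to $0$ and its integral tends to $1/\Lambda^2=1/(c_i\Lambda)$, so the formulas hold at $t=T$ as well. The case $d_j=\Lambda$ is symmetric.
\end{proof}

\section{Properties of the Guided Dynamics for General $D$}\label{app:general}

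\begin{proof}[Proof of Theorem~\ref{thm:general}]
The recursion \eqref{eq:recursion} says that $u([M])=e_\Lambda$ and $u(y)=\sum_{x\to y}u(x)*e_{\lambda(y)}$. Induction on $k$ gives \eqref{eq:paths}.

Every non-clean state of $S_+$ has a successor in $S_+$, so the least exit rate $m$ among these states is positive. If $x$ is not clean, each of the $k!$ terms in \eqref{eq:paths} is at most the convolution of $k+1$ copies of $e_m$, which is $s^ke^{-ms}/k!$. Hence
\begin{equation}\label{eq:upper}
u_s(x)\le s^ke^{-ms},
\end{equation}
and this tends to zero as $s\to\infty$. If $x$ is clean, the last factor in each term is $e_0=1$. The term is then the integral over $[0,s]$ of $e_{\lambda(x^0)}*\dots*e_{\lambda(x^{D-1})}$. It increases to the product of the integrals $\int_0^\infty e_{\lambda(x^n)}=1/\lambda(x^n)$, which gives \eqref{eq:final}.
\end{proof}

\subsection{Convergence rates}

\begin{proof}[Proof of Proposition~\ref{prop:tv}]
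\underline{Step 1: the exit rates.} Fix a non-clean $x\in S_+$ and one of its masked positions. Then $\pi(x)$ is the average of $\pi(y)$ over the fillings $y$ of that position with $\bar p(y)>0$, with weights $\bar p(y)/\bar p(x)$. Some filling thus has $\pi(y)\ge\pi(x)>0$, so $\rho\ge1$. By \eqref{eq:posterior}, $\lambda(x)$ is a fixed positive combination of $w$-th powers. Therefore $\lambda(x)=\Theta\big((\max_y\pi(y)/\pi(x))^w\big)$, and $m=\Theta(\rho^w)$. It also follows from \eqref{eq:posterior} that $|\ln g(x)|$ and $|\ln\lambda(x)|$ are $O(w)$.

\medskip
\noindent\underline{Step 2: the upper bound.} By Theorem~\ref{thm:general}, $q_t^{z,w}\le q_T^{z,w}$ on clean states and $q_T^{z,w}=0$ on the others. Hence
\[
\TV(q_t^{z,w},q_T^{z,w})=\sum_{x\in S_+\text{ not clean}}g(x)\,u_s(x).
\]
By \eqref{eq:upper} and Step 1, this is at most $e^{-ms+O(w)}$.

\medskip
\noindent\underline{Step 3: the lower bound.} Choose a non-clean $x\in S_+$ with $\lambda(x)=m$, and one path to it. In the convolution for this path, restrict the arguments of the first $k$ factors to $[0,s/D]$. Their sum is then at most $s$, and the last factor is at least $e^{-ms}$. Using $1-e^{-b}\ge b/(1+b)$ for $b\ge0$, we get
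\[
u_s(x)\ge e^{-ms}\prod_{n<k}\int_0^{s/D}e^{-\lambda(x^n)v}\,\dee v\ge e^{-ms}\prod_{n<k}\frac{s}{D+s\lambda(x^n)}.
\]
By Step 1, $\TV\ge g(x)u_s(x)\ge e^{-ms-O(w)}$.

\medskip
Together the bounds give $-\ln\TV=ms+O(w)$. This is $\Theta(\rho^w)$ if $\rho>1$, and it is $O(w)$ if $\rho=1$.
\end{proof}

\subsection{Sampled distributions}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
A state $y\in S_+$ with one visible token has $\pi(y)=1$ if that token is private, and $\pi(y)<1$ otherwise. So, by \eqref{eq:posterior},
\[
a_1^w\Lambda=\sum_{y\in S_+:\,[M]\to y}\pi(y)^w\,\bar p(y|z)=\kappa+o(1).
\]
Let $x\in S_+$ be clean with $K(x)\ge1$. Exactly $K(x)\,(D-1)!$ paths to $x$ reveal a private token first. Every state of $S_+$ that shows a private token has $\pi=1$, and so do its successors in $S_+$. By \eqref{eq:posterior}, the exit rate of such a state is its number of masks, and $g(x)=a_1^{-w}p(x|z)$. Each of these paths therefore contributes $g(x)/(\Lambda\,(D-1)!)$ to \eqref{eq:final}, and
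\[
q_T^{z,w}(x)\ge\frac{K(x)\,p(x|z)}{\kappa+o(1)}.
\]
This bound is trivial for all other clean $x$. The left-hand sides sum to one, and so do the limits of the right-hand sides. Since there are finitely many states, $q_T^{z,w}(x)\to K(x)\,p(x|z)/\kappa$ for every clean $x$.
\end{proof}

\end{document}
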